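# The Optimal Order of Morrison-type Algorithms with a Fixed Power Functional on Compact Subanalytic Programs

Claude

*Autonomous unpublished manuscript*

We give a new rule for updating the parameter in Morrison's method. The functional is kept fixed and is minimized exactly and globally. Like Morrison's own rule, the new one converges without convexity. For power functionals and continuous subanalytic data on a compact set it converges superlinearly, even if no Kuhn–Tucker vector exists. Its R-order is at least $1+(1+\sqrt{1+8a})/(2a)$, where the Puiseux index $a$ of the problem need not be known. No deterministic rule based on the observed objective and constraint values has a higher order on all problems of index $a$. If the data are also semialgebraic, an exact solution appears after finitely many minimizations.

## 1. Introduction

Morrison [8] proposed to treat the problem

$$\text{minimize } f(x)\ \text{ subject to } g(x)\le 0,\quad x\in X, \tag{1}$$

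where $g\ge0$ measures the violation of the constraints, by least squares. One minimizes $(f-M)^2+g^2$ while $M$ increases to the optimal value $f^*$. Kurcyusz and Majchrzak [7] considered the more general functional

$$I(x,M)=\psi(f(x)-M)+\mu(g(x)). \tag{2}$$

If $x_k$ minimizes $I(\cdot,M_k)$, and $f_k,g_k,d_k$ are the corresponding values of $f,g,I$, their three rules are

$$M^A_{k+1}=f_k,\qquad M^B_{k+1}=M_k+\psi^{-1}(d_k),\qquad M^C_{k+1}=f_k+\frac{\mu'(g_k)\,g_k}{\psi'(f_k-M_k)} .$$

Rule B is Morrison's, and C extends the tangent rule of [6]. Theorem 4 of [7] shows that B gives $g_k\to0$ without convexity, and $f_k\to f^*$ if the perturbation function is lower semicontinuous at zero. Theorems 5 and 6 obtain the same conclusion for A under regularity assumptions, and for A and C under convexity.

Such schemes are now studied as level-set methods. On convex problems, Newton and secant updates converge linearly whatever the size of the multipliers [1, 4], and superlinearly when the root sought is simple [1]. On sufficiently degenerate problems, however, A and B are sublinear and C is only linear (Example 1). The remedy announced in [7] is to raise the exponent in $\psi$, that is, to change the functional.

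The present paper determines what can be achieved without changing it. We construct a rule, Algorithm D, with the following properties.

* For fixed $\psi,\mu$ with $\psi$ differentiable, it retains the conclusion of [7, Theorem 4].
* For power functionals and continuous subanalytic data on a compact set, it converges with R-order at least
$$\lambda_a=1+\frac{1+\sqrt{1+8a}}{2a}. \tag{3}$$
Here $a$ is the least integer such that $\min_x I(x,M)$ is a power series in $(f^*-M)^{1/a}$ to the left of $f^*$. No convexity, constraint qualification, second-order condition or uniqueness is assumed, and the algorithm is not given $a$.
* If those data are semialgebraic, it produces an exact solution after finitely many minimizations.

The numbers $\lambda_1=3$, $\lambda_2\approx2.28$, $\lambda_3=2,\dots$ decrease to one. Theorem 4 shows that each of them is best possible, even for convex problems in one variable.

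The construction uses classical tools. Inverse Hermite interpolation has limiting order three at a simple root [12], which is optimal by Brent, Winograd and Wolfe [3]. Our lower bound follows their idea of perturbations that leave the earlier data unchanged. Roots of unknown integer multiplicity are treated in [5, 9]. The quotient (5) below is a confluent form of Sidi's $W$-algorithm [11], and fitting an algebraic equation to data is the idea behind algebraic approximants [10]. Thus the local result for $a=1$ and known multiplicity is classical. To my knowledge, the orders (3) for $a>1$, their optimality, and their attainment by one globally convergent rule that knows nothing about the degeneracy are new.

The results are asymptotic. They count exact global minimizations and assume exact arithmetic. In the semialgebraic case the algorithm finds a solution but need not certify it.

## 2. Properties of the Minimal Value of $I(\cdot,M)$

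Let $X$ be any set, $f:X\to R$ and $g:X\to R_+$. Put

$$\hat f(\gamma)=\inf\{f(x):g(x)\le\gamma\},\qquad f^*=\hat f(0),\qquad d(M)=\inf_{x\in X}I(x,M).$$

We suppose throughout that $f^*$ is finite and that $\psi:R\to R_+$, $\mu:R_+\to R_+$ satisfy:

(H1) $\psi$ and $\mu$ are strictly increasing on $R_+$, and each tends to zero if and only if its argument does.

(H2) $\psi$ is even and differentiable.

We call (2) a *power functional* if $\psi(t)=p|t|^r$ and $\mu(t)=t^\nu$, with $p>0$ and rational $r>1$, $\nu\ge1$. Morrison's functional has $p=1$, $r=\nu=2$.

As in [7], the infimum $d(M)$ is assumed to be attained whenever an algorithm asks for it. A *record* is a pair $(M,x)$ with $I(x,M)=d(M)$. It is a *left record* if $\psi'(f(x)-M)>0$; in that case $f(x)>M$ and $d(M)>0$.

Two further assumptions will be used where stated.

(L) $\hat f$ is lower semicontinuous at zero.

(P) $d$ is nondecreasing on some interval $[f^*,f^*+\eta]$, $\eta>0$. Moreover, there are integers $a,q\ge1$ and a function $e$, analytic near zero with $e(0)>0$, such that
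$$d(f^*-\tau^a)=\tau^q e(\tau)\quad\text{for small }\tau>0 .$$

The least admissible $a$ is the *index* of the problem for the given functional.

**LEMMA 1** (compare [7, 8]).

(i) $d(M)\le\psi(f^*-M)$ for all $M$.

(ii) If $(M,x)$ is a record and $M\le f^*$, then $f(x)\le f^*$. If also $d(M)=0$, then $x$ solves (1).

(iii) Under (L), $d(M)>0$ for $M<f^*$.

*Proof.* For (i), evaluate $I(\cdot,M)$ along a feasible minimizing sequence. Part (ii) follows from $\psi(f(x)-M)\le d(M)\le\psi(f^*-M)$ and $\mu(g(x))\le d(M)$. If $d(M)=0$, then $g\to0$ and $f\to M$ along some sequence, and (L) gives $M\ge f^*$. ∎

**THEOREM 1.** *Assumptions (L) and (P) hold in each of the following cases.*

*(i) $X\subset R^m$ is compact and subanalytic, $f,g$ are continuous and subanalytic, and $I$ is a power functional.*

*(ii) $X,f,g,\psi,\mu$ are semialgebraic and (L) holds.*

Case (i) includes every feasible program on a box with an analytic objective and finitely many analytic constraints $g_i\le0$. One takes $g=(\sum_i\max(0,g_i)^2)^{1/2}$.

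We next describe how to estimate $f^*$ from several records. Fix any integers $a,q\ge1$. Let $(N_i,z_i)$, $i=0,\dots,j$, be left records with $d(N_0)>\dots>d(N_j)$. Put $t_i=d(N_i)^{1/q}$ and let $H$ be a smooth function with

$$H(t_i)=N_i,\qquad H'(t_i)=-\frac{q\,t_i^{\,q-1}}{\psi'(f(z_i)-N_i)} . \tag{4}$$

Write $[\varphi]$ for the divided difference of $\varphi$ at the $2j+2$ nodes $t_0,t_0,\dots,t_j,t_j$, and define

$$E_j=\frac{[\,t^{-a}H\,]}{[\,t^{-a}\,]} . \tag{5}$$

This number depends only on the data (4). For Morrison's functional, $j=0$ and $q=2a$, formula (5) is rule C.

The denominator does not vanish. Indeed, $[(t-w)^{-1}]=-\prod_i(t_i-w)^{-2}$. Expand both sides in powers of $w$ and compare the coefficients of $w^{a-1}$. All terms on the right have the same sign, and keeping one of them gives

$$\big|[\,t^{-a}\,]\big|\ \ge\ t_j^{-(a-1)}\prod_{i=0}^j t_i^{-2}. \tag{6}$$

**THEOREM 2.** *Let (P) hold with the pair $(a,q)$. There are $\eta,C>0$ such that, for every $j$, any records with $f^*-\eta<N_0<\dots<N_j<f^*$ are left records with decreasing values of $d$, and*

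$$|E_j-f^*|\le C^{j+1}\,t_j^{\,a-1}\prod_{i=0}^j t_i^2 . \tag{7}$$

We first describe $d$ near $f^*$.

**LEMMA 2.** *Under (P) there are positive $\eta,\bar t,c_1,c_2,c_3$ and an analytic function $h$ on $[0,\bar t]$ with the following properties.*

*(i) $c_1\le h\le c_2$ and $|h^{(l)}|/l!\le c_3^{\,l+1}$ on $[0,\bar t]$, for all $l$.*

*(ii) If $f^*-\eta<M<f^*$, then $d'(M)<0$, the number $t=d(M)^{1/q}$ lies in $(0,\bar t)$, and*
$$M=\Phi(t):=f^*-t^ah(t).$$

*(iii) A record $(M,x)$ with $|M-f^*|<\eta$ is a left record if and only if $M<f^*$. In that case $d'(M)=-\psi'(f(x)-M)$.*

*Proof.* The map $\tau\mapsto t=\tau e(\tau)^{1/q}$ is analytic with positive derivative at zero. Its inverse has the form $\tau=t\,u(t)$, with $u$ analytic and $u(0)>0$. Taking $h=u^a$ gives (ii), and Cauchy's estimates give (i).

For a record $(M,x)$ we have $d\le I(x,\cdot)$, with equality at $M$. If $M<f^*$, both functions are differentiable at $M$, so $\psi'(f(x)-M)=-d'(M)>0$. If $M\ge f^*$ and the record were left, then $d(M')\le I(x,M')<d(M)$ for $M'$ slightly larger than $M$. This contradicts (P). ∎

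*Proof of Theorem 1.* We use two standard facts [2, 13]. First, globally subanalytic functions are closed under sums, composition and finite-valued partial infima. They include semialgebraic functions and subanalytic functions with compact graph. Second, a bounded globally subanalytic function $\varphi$ on $(0,\eta)$ is monotone near zero, and $\varphi(\tau^a)$ extends analytically to $\tau=0$ for some integer $a\ge1$.

In case (i), (L) follows from compactness and continuity. In both cases $d$ is globally subanalytic. By Lemma 1 it is positive to the left of $f^*$ and tends to $d(f^*)=0$ from both sides. The second fact gives the expansion in (P). To the right of $f^*$ the function $d$ is locally monotone and nonnegative, hence locally nondecreasing. ∎

*Proof of Theorem 2.* By Lemma 2 the records are left, the values $d(N_i)$ decrease, and $H=\Phi$ satisfies (4). Since $t^{-a}\Phi=f^*t^{-a}-h$,

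$$E_j-f^*=-\frac{[h]}{[\,t^{-a}\,]} .$$

Now $[h]=h^{(2j+1)}(\xi)/(2j+1)!$ for some $\xi\in[0,\bar t]$, so $|[h]|\le c_3^{2j+2}$. Together with (6) this proves (7). ∎

The following examples show how the rules of [7] behave under (P).

**Example 1.** Let $I$ be a power functional and suppose that $\sigma=q/a>\max(r,\nu)$. Let $s=f^*-M\downarrow0$, and denote the increments of the three rules by $\Delta^A,\Delta^B,\Delta^C$. We have $d\sim e(0)s^\sigma$ and $\psi'(f-M)=-d'\sim\sigma d/s$. Hence

$$0<\Delta^A\le\Delta^B=O(s^{\sigma/r})=o(s).$$

Also $\psi(f-M)=\Delta^A\psi'(f-M)/r=o(d)$. Therefore $\mu(g)\sim d$ and $\Delta^C\sim(\nu/\sigma)s$. Thus A and B approach $f^*$ sublinearly, and C does so linearly with ratio $1-\nu/\sigma$.

For Morrison's functional in case (i) of Theorem 1, this happens whenever there is no Kuhn–Tucker vector, that is, no $\ell\ge0$ with $f+\ell g\ge f^*$ on $X$. Indeed, Lemma 1 gives $\sigma\ge2$. If $\sigma=2$, then
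$$g(x)^2\ge d(f(x))\ge \tfrac12e(0)\,(f^*-f(x))^2$$
whenever $f^*-\eta<f(x)<f^*$, for a small $\eta$. On the compact set where $f\le f^*-\eta$, the function $g$ is bounded away from zero. So such an $\ell$ exists.

**Example 2.** Take Morrison's functional, $X=[0,1]$, $f(x)=-x$ and $g(x)=x^2\exp x$. For $M=-s$ with small $s>0$, the minimizer satisfies $s=x+gg'$, and $d=(gg')^2+g^2$. Hence $a=1$ and $q=4$. Rule B gives $f^*-M_k\sim1/k$, and rule C asymptotically halves the error at each step. The algorithm of the next section has R-order at least three.

## 3. Convergence

The number $\lambda=\lambda_a$ in (3) is the root larger than one of $a(\lambda-1)^2=\lambda+1$. Equivalently, $a\lambda=a-1+2\lambda/(\lambda-1)$. Summing a geometric series, we find that every sequence $y_j=\alpha+\kappa\lambda^j$ satisfies

$$(a-1)y_j+2\sum_{i=0}^jy_i-a\,y_{j+1}=(2j+1)\alpha-\frac{2\kappa}{\lambda-1}. \tag{8}$$

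The basic procedure applies (5) repeatedly. It aims slightly below each estimate and checks that the expected progress is made.

**Run of type $(a,q)$ in an interval $W$.** Put

$$\kappa_a=(\lambda_a-1)/8,\qquad y_j=1-\kappa_a+\kappa_a\lambda_a^{\,j}.$$

Start from a left record $(N_0,z_0)$ with $d(N_0)<1$. For $j=0,1,\dots$, compute $E_j$ from the records $0,\dots,j$ of this run, and form the trial value

$$N_{j+1}=E_j-t_0^{\,a y_{j+1}+1/4}. \tag{9}$$

If $N_{j+1}\notin W$, the run fails. Otherwise minimize $I(\cdot,N_{j+1})$. The new record is *accepted* if it is a left record and

$$d(N_{j+1})<d(N_j),\qquad d(N_{j+1})\le d(N_0)^{\,y_{j+1}}. \tag{10}$$

If it is not accepted, the run fails.

The algorithm combines such runs with steps of rule B. It keeps one distinguished record, the *incumbent*.

**Algorithm D.** Choose $L_1\le f^*$. Stage $n=1,2,\dots$ consists of three steps.

1. Minimize $I(\cdot,L_n)$, and stop if $d(L_n)=0$. Otherwise put
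$$L_{n+1}=L_n+\psi^{-1}(d(L_n)),\qquad w_n=\frac1{\log(2+1/d(L_n))},\qquad W_n=[L_n,L_n+w_n].$$
If there is no incumbent, or its parameter is outside $W_n$, the record just found becomes the incumbent.

2. Take a nonzero real polynomial $P_n$ in two variables, of least degree, that vanishes at the points $(L_i,d(L_i))$, $n/2\le i\le n$. If $P_n(\cdot,0)$ is not identically zero and has a root in $W_n$, minimize $I(\cdot,M)$ at the smallest such root $M$.

3. If the incumbent is a left record with $d<1$, go through the pairs $(a,q)\in\{1,\dots,n\}^2$ in lexicographic order. For each pair, start a run of that type in $W_n$ from the current incumbent and continue until it fails. Every accepted record becomes the incumbent. End the stage as soon as $2^n$ records have been accepted in it, or when all runs have failed.

Let $x_k$ be the point returned by the $k$-th minimization, where all minimizations are counted, including rejected trials. Let $M_k,f_k,g_k$ be the corresponding values. Let $(\bar M_k,\bar x_k)$ be the incumbent after that minimization.

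**THEOREM 3.** *Assume (H1) and (H2). If Algorithm D stops, its last point solves (1). Otherwise the following hold.*

*(i) $g_k\to0$. Under (L), also $f_k\to f^*$.*

*(ii) Under (L) and (P), let $a$ be the index. There is a constant $C$, depending on the problem and on $L_1$, such that for all large $k$*

$$0\le f^*-f(\bar x_k)\le\epsilon_k,\qquad \mu(g(\bar x_k))\le\epsilon_k,\qquad \epsilon_k=\exp\big(-\lambda_a^{\,k-C\log^2k}\big). \tag{11}$$

*(iii) If $X,f,g,\psi,\mu$ are semialgebraic and (L) holds, then in every sufficiently late stage Step 2 uses $M=f^*$ and returns an exact solution of (1).*

**COROLLARY.** *In case (i) of Theorem 1, Algorithm D either stops at a solution or satisfies (11). In the latter case, after enlarging $C$, the distance from $\bar x_k$ to the solution set is also at most $\epsilon_k$ for large $k$.*

The main step is to show that a run of the correct type, started near $f^*$, never fails.

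**LEMMA 3.** *Let (P) hold with the pair $(a,q)$. If $N_0<f^*$ is sufficiently close to $f^*$ and $W\supset[N_0,f^*]$, then every trial of a run of type $(a,q)$ is accepted.*

*Proof.* Write $\lambda=\lambda_a$, $\kappa=\kappa_a$, $s_j=f^*-N_j$ and $m_j=t_0^{\,ay_j+1/4}$. Take $N_0$ in the interval of Theorem 2 and so close to $f^*$ that, with $C$ from (7),

$$Ct_0^{1/4}\le\tfrac12,\qquad \tfrac32t_0^{1/4}\le c_1,\qquad t_0^{\,a\kappa(\lambda-1)}<\tfrac13. \tag{12}$$

We prove by induction that

$$N_0<\dots<N_j<f^*,\qquad t_i\le t_0^{\,y_i}\ \ (i\le j),\qquad s_j\ge m_j/2 .$$

For $j=0$ this follows from $y_0=1$ and $s_0\ge c_1t_0^a$.

Since $\kappa\le1/4$, the right side of (8), with $\alpha=1-\kappa$, is at least $\frac34(2j+1)-\frac14\ge\frac12(j+1)$. Therefore (7) gives

$$|E_j-f^*|\le C^{j+1}t_0^{\,ay_{j+1}+(j+1)/2}\le\big(Ct_0^{1/4}\big)^{j+1}m_{j+1}\le \tfrac12m_{j+1}.$$

By (9),

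$$\tfrac12m_{j+1}\le s_{j+1}\le\tfrac32m_{j+1}.$$

The last condition in (12) gives $m_{j+1}<m_j/3$, so $0<s_{j+1}<s_j$. Thus $N_{j+1}\in W$, and by Lemma 2 its record is left and has a smaller value of $d$. Finally,

$$c_1t_{j+1}^a\le s_{j+1}\le\tfrac32t_0^{1/4}\,t_0^{\,ay_{j+1}}\le c_1t_0^{\,ay_{j+1}} .$$

Hence $t_{j+1}\le t_0^{\,y_{j+1}}$. This is the second test in (10), and it completes the induction. ∎

*Proof of Theorem 3.* The sequence $L_n$ is generated by rule B, and we begin as in [7, Theorem 4]. By Lemma 1(i) it is well defined and $L_n\le f^*$. Lemma 1(ii) then covers the case in which the algorithm stops.

Otherwise there are infinitely many stages, each of them finite. The sequence $L_n$ increases strictly to a limit $L_\infty\le f^*$. Consequently $\Delta_n=L_{n+1}-L_n$, $d(L_n)=\psi(\Delta_n)$ and $w_n$ all tend to zero.

(i) Every parameter $M$ used in stage $n$ lies in $W_n$. Evaluating $I(\cdot,M)$ at the minimizer found in Step 1 gives

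$$d(M)\le\psi(\Delta_n+w_n)+d(L_n)\to0 .$$

Hence $g_k\to0$, $f_k-M_k\to0$ and $M_k\to L_\infty$. Under (L),
$$L_\infty=\lim f_k\ge\liminf\hat f(g_k)\ge f^*,$$
so $L_\infty=f^*$.

(ii) Let $(a,q)$ be the pair in (P). Since the algorithm does not stop, $L_n<f^*$. By Lemma 2,
$$f^*-L_n\le c_2\,d(L_n)^{a/q}\le w_n$$
for large $n$. Choose $n_0\ge\max(a,q)$ so that, for $n\ge n_0$,

$$f^*\in W_n\subset(f^*-\eta,f^*+\eta),\qquad d(L_n)\le\exp(-1), \tag{13}$$

and Lemma 3 applies to every $N_0\in[L_n,f^*)$.

After Step 1 of such a stage, the incumbent is either the record at $L_n$ or an accepted record with parameter in $W_n$. (The earlier values $L_i$ lie outside $W_n$.) By Lemma 2(iii) it is a left record with parameter in $[L_n,f^*)$, and this remains true throughout the stage.

If Step 1 of the next stage replaces the incumbent, then by (13) its parameter was smaller than $L_{n+1}$, so the replacement decreases $d$. It follows that

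$$\Lambda=\log\frac1{d(\text{parameter of the incumbent})}$$

is at least one and nondecreasing from Step 1 of stage $n_0$ on.

By Lemma 3, a run of type $(a,q)$ cannot fail in a stage $n\ge n_0$. Such a stage therefore ends with exactly $2^n$ accepted records. It contains at most $an$ runs, all of types $(a',q')$ with $a'\le a$. At most $an+2$ of its minimizations do not produce an accepted record.

By (10), a run of type $(a',q')$ that has so far accepted $j$ records has multiplied $\Lambda$ by at least

$$\kappa_{a'}\lambda_{a'}^{\,j}\ge\kappa_a\lambda_a^{\,j}.$$

Let the $k$-th minimization belong to stage $n>n_0$. Then $k\ge2^{n-1}$. Since the beginning of stage $n_0$ there have been at most $an^2$ runs and at least $k-O(n^2)$ accepted records. Thus

$$\log\frac1{d(\bar M_k)}\ge\kappa_a^{\,an^2}\lambda_a^{\,k-O(n^2)}\ge\lambda_a^{\,k-O(\log^2k)} .$$

Now (11) follows from $\mu(g(\bar x_k))\le d(\bar M_k)$ and

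$$0\le f^*-f(\bar x_k)\le f^*-\bar M_k\le c_2\,d(\bar M_k)^{a/q}.$$

(iii) By Theorem 1, (P) holds, and hence so does (13). The function $d$ is semialgebraic, so some nonzero polynomial vanishes on its graph. Each irreducible factor vanishes at $(M,d(M))$ for $M$ in a finite union of points and intervals. Hence one irreducible factor $P$, of degree $D$ say, satisfies $P(M,d(M))=0$ on an interval with right endpoint $f^*$.

For large $n$, the points used in Step 2 all lie on this arc, and there are more than $D^2$ of them. Then $\deg P_n\le D$. By Bézout's theorem, two polynomials of degree at most $D$ without a common factor have at most $D^2$ common zeros. So $P_n$ is a constant multiple of $P$.

The polynomial $P(\cdot,0)$ is not identically zero. Otherwise the irreducible $P$ would be a constant multiple of its second variable, whereas $d(L_n)>0$. Letting $M\uparrow f^*$ gives $P(f^*,0)=0$. The intervals $W_n$ contain $f^*$ and shrink to it, so eventually $f^*$ is the only root in $W_n$. Step 2 then minimizes $I(\cdot,f^*)$, and Lemma 1 shows that the minimizer solves (1). ∎

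*Proof of the Corollary.* The minima exist by compactness, and Theorems 1 and 3 give (11). Łojasiewicz's inequality [2] states that if $u,v$ are continuous subanalytic functions on a compact set and $u=0$ implies $v=0$, then $|v|\le C|u|^\vartheta$ for some $C,\vartheta>0$. Apply it with $u=|f-f^*|+\mu(g)$ and with $v$ the distance to the solution set. ∎

## 4. Optimality of the Order

By a *rule* we mean a starting value $M_0$ together with arbitrary functions

$$M_{k+1}=R_k(f_0,g_0,\dots,f_k,g_k).$$

A rule may use the whole history, may exceed $f^*$, and may be designed for a particular index. Rules A, B, C and Algorithm D are of this form.

**THEOREM 4.** *Fix a power functional and an integer $a\ge1$. There is a constant $C$ with the following property. For every rule there is a problem (1) of index $a$, with $M_0<f^*$ and no Kuhn–Tucker vector, on which*

$$|f_k-f^*|\ge\exp(-C\lambda_a^{\,k})\qquad\text{for all }k .$$

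*In this problem $X$ is a compact interval, $f(x)=x$, and $g$ is convex, continuously differentiable and subanalytic.*

Thus $\lambda_a$ in (11) cannot be replaced by a larger number. Since $\lambda_a\to1$, no rule has a common order greater than one on all compact subanalytic problems.

For the proof, fix an integer $q>a\max(r,\nu)$ coprime to $a$. Let $\mathcal H$ be the set of functions $h$ that are continuous on the closed complex unit disc, holomorphic inside, real on the real axis, and satisfy $|h-1|\le1/2$. We first show that each of them comes from a convex problem.

**LEMMA 4.** *There is $\delta\in(0,1)$ with the following property. Let $h\in\mathcal H$, $c<\beta$ and $\Phi(t)=c-t^ah(t)$. Then $\Phi$ is strictly decreasing on $[0,\delta]$. Moreover, there is a problem of the kind described in Theorem 4, of index $a$, with $f^*=c$ and no Kuhn–Tucker vector, whose unique minimizer $x$ of $I(\cdot,M)$ behaves as follows.*

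*(i) If $M=\Phi(t)$ with $0<t\le\delta$, then $(f(x),g(x))$ depends only on $t,\Phi(t),\Phi'(t)$, and $c-f(x)\ge(c-M)/2$.*

*(ii) If $M<\Phi(\delta)$, then $x$ is the same as for $M=\Phi(\delta)$.*

*(iii) If $M\ge c$, then $(f(x),g(x))=(\min(M,\beta),0)$.*

*Proof.* Put $S=t^ah$. For small $t>0$ define $\rho>0$, $F$ and $\Gamma$ by

$$\psi'(\rho)=\frac{q\,t^{q-1}}{S'},\qquad F=\Phi+\rho,\qquad \Gamma=t^q-\psi(\rho).$$

Differentiation gives

$$\Gamma'=-\psi'(\rho)F'. \tag{14}$$

Let $U$ stand for any function that, for small $t$, lies between two positive constants and satisfies $tU'(t)\to0$ as $t\to0$, uniformly in $h\in\mathcal H$. Products and real powers of such functions are of the same kind. So is $1-t^\theta U$ for $\theta>0$.

Cauchy's estimates give $S=t^aU$ and $S'=t^{a-1}U$. With $\theta=(q-ar)/(r-1)>0$ we obtain

$$\rho=t^{a+\theta}U,\qquad\psi(\rho)=t^{q+\theta}U,\qquad\Gamma=t^qU,\qquad V:=\tfrac1\nu\,\Gamma^{1/\nu-1}\psi'(\rho)=t^{\,q/\nu-a}U .$$

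In particular $\rho/S\to0$ and $\rho'/S'\to0$. Since $q/\nu>a$, we can choose $\delta$, independent of $h$, so that on $(0,\delta]$

$$S'>0,\qquad F'<0,\qquad\rho\le S/2,\qquad\Gamma>0,\qquad V'>0 .$$

Define $X=[F(\delta),\beta]$, $f(x)=x$, and

$$g(F(t))=\Gamma(t)^{1/\nu}\quad(0<t\le\delta),\qquad g=0\ \text{ on }[c,\beta].$$

By (14), $g'(F(t))=-V(t)$, and $V(0+)=0$. Thus $g$ is convex and continuously differentiable, and $f^*=c$. There is no Kuhn–Tucker vector, because $c$ is interior to $X$ and $g'(c)=0$. All exponents are rational, so a substitution $t=u^l$ parametrizes the nonzero part of the graph analytically. Hence $g$ is subanalytic.

The function $I(\cdot,M)$ is strictly convex. By (14), its derivative at $F(t)$ is $\psi'(F(t)-M)-\psi'(\rho(t))$, which has the sign of $\Phi(t)-M$. So the minimizer is $F(t)$ when $M=\Phi(t)$, and $F(\delta)$ when $M<\Phi(\delta)$. Together with $c-F=S-\rho\ge S/2$, this proves (i) and (ii). Part (iii) is immediate.

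Finally, $d(\Phi(t))=t^q$, and $d=0$ on $[c,\beta]$. Inverting $\tau=t\,h(t)^{1/a}$ shows that (P) holds with $(a,q)$. The index is exactly $a$, since $d(c-s)$ has order $s^{q/a}$ and $q/a$ is in lowest terms. ∎

*Proof of Theorem 4.* Write $\lambda=\lambda_a$, and in this proof put

$$y_k=2\lambda^k-1,\qquad\varepsilon_k=3\zeta^{\,ay_k}.$$

Here $\zeta>0$ is so small that $\varepsilon_0\le\delta^a$ and $\varepsilon_{k+1}\le\varepsilon_k/5$ for all $k$. One further restriction, also independent of the rule, appears below.

We construct functions $\Phi_k=c_k-t^ah_k$ with $h_k\in\mathcal H$, and nodes $t_k\in[\zeta^{y_k},\delta]$. Start with

$$h_0=1,\qquad c_0=M_0+\delta^a,\qquad t_0=\delta,\qquad\beta=c_0+1,$$

so that $M_0=\Phi_0(\delta)$. Suppose that $\Phi_k$ and $t_0,\dots,t_k$ have been constructed. Let $M_{k+1}$ be the next parameter chosen by the rule on the problem belonging to $\Phi_k$.

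*A perturbation that preserves the data.* Put $\omega(t)=\prod_{i=0}^k(1-t/t_i)^2$, and let $T$ be the Taylor polynomial of $1/\omega$ at zero of degree $a-1$. Then

$$Q=\omega T=1+t^aK(t)$$

for a real polynomial $K$, and $Q=Q'=0$ at all the nodes.

The coefficient of $t^l$ in $T$ is nonnegative and at most $((2k+2)\zeta^{-y_k})^l$. On the unit circle, $|\omega|\le\prod_i4\zeta^{-2y_i}$ and $|K|\le1+|Q|$. By the maximum principle,

$$|K|\le B^{k+1}\zeta^{-(a-1)y_k-2\sum_{i\le k}y_i}$$

on the disc, where $B$ depends only on $a$. Apply (8) with $\alpha=-1$ and $\kappa=2$, and require $B\zeta\le1/12$. This gives

$$\varepsilon_{k+1}|K|\le3B^{k+1}\zeta^{\,2k+1}\le3(B\zeta)^{k+1}\le2^{-k-2}. \tag{15}$$

*The next function and node.* If $|M_{k+1}-c_k|\ge\varepsilon_{k+1}/2$, put $\Phi_{k+1}=\Phi_k$. Otherwise put $\Phi_{k+1}=\Phi_k-\varepsilon_{k+1}Q$, that is,

$$c_{k+1}=c_k-\varepsilon_{k+1},\qquad h_{k+1}=h_k+\varepsilon_{k+1}K .$$

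The bounds (15) sum to $1/2$, so $h_{k+1}\in\mathcal H$. In both cases

$$|M_{k+1}-c_{k+1}|\ge\varepsilon_{k+1}/2. \tag{16}$$

If $M_0<M_{k+1}<c_{k+1}$, define $t_{k+1}\in(0,\delta)$ by $\Phi_{k+1}(t_{k+1})=M_{k+1}$. Then $\frac32t_{k+1}^a\ge\varepsilon_{k+1}/2$, so $t_{k+1}\ge\zeta^{y_{k+1}}$. Otherwise put $t_{k+1}=\delta$.

*The limit problem.* The functions $h_k$ converge uniformly to some $h\in\mathcal H$, and $c_k$ decreases to some $c$. Every modification preserves $\Phi$ and $\Phi'$ at the nodes already chosen, including $\delta$, and never raises $c_k$. By Lemma 4 it therefore preserves all earlier pairs $(f_i,g_i)$, and so does passage to the limit.

On the problem belonging to $\Phi=c-t^ah$, the rule thus generates exactly the sequence $M_k$ above. We have $c-M_0=\delta^ah(\delta)\ge\delta^a/2$. Since $\sum_{i>k}\varepsilon_i\le\varepsilon_k/4$, this and (16) give $|M_k-c|\ge\varepsilon_k/4$ for all $k$. The three cases of Lemma 4 now yield

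$$|f_k-c|\ge\min\Big(\frac{|M_k-c|}2,\ \frac{\delta^a}4\Big)\ge\frac{\varepsilon_k}8\ge\exp(-C\lambda^k),$$

with $C$ depending only on $a$ and the functional. ∎
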